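\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bsphi}{{\boldsymbol{\phi}}}
\newcommand{\bsPhi}{{\boldsymbol{\Phi}}}
\newcommand{\bspi}{{\boldsymbol{\pi}}}
\newcommand{\bstheta}{{\boldsymbol{\theta}}}
\newcommand{\Sig}{{\boldsymbol{\Sigma}}}
\newcommand{\Om}{{\boldsymbol{\Omega}}}
\newcommand{\Gam}{{\boldsymbol{\Gamma}}}
\newcommand{\AU}{\mathbf{A}^{\rm Unc}}
\newcommand{\AB}{\mathbf{A}^{\rm Boy}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp convergence rate of uncorrected least-squares temporal
difference on arbitrary trajectories}
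\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncorrected LSTD($\lambda$) is known to converge on finite ergodic
Markov reward processes \citep{Osogami20}. We prove a finite-time
convergence theorem that assumes only bounded rewards. When the value is
linear in the features, the cumulative squared prediction error is of
order at most $D^{1+\beta}$, where $D$ is the log-determinant of the
regularized Gram matrix and
$\beta=\frac{2}{\pi}\arcsin\frac{(1-\lambda)\gamma}{1-\lambda\gamma^2}$
for discount factor $\gamma$. Otherwise, the best approximation error
enters with a factor $D^{\beta}$. Both orders are attained for every
$\gamma$ and $\lambda$, and the same holds for Boyan's LSTD($\lambda$).
\end{abstract}

\section{Introduction}

Theorem~2 of \citet{Osogami20}, proved in \citet{Osogami19}, states that
the weights of Uncorrected LSTD($\lambda$) converge almost surely on a
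finite ergodic Markov reward process (MRP). The limit is that of the
LSTD($\lambda$) of \citet{Boyan02}. The theorem gives no rate, and it
does not describe the algorithm before the chain has mixed.

We drop finiteness, ergodicity, the Markov property, and all conditions
on the features, and we determine the worst-case rate that remains. It
is governed by
\begin{align}
  \psi \equiv \arcsin\frac{(1-\lambda)\,\gamma}{1-\lambda\,\gamma^2},
  \qquad
  \beta \equiv \frac{2\,\psi}{\pi}\in[0,1).
  \label{eq:beta}
\end{align}
For example, suppose that the value is linear in $d$ bounded features.
Theorem~\ref{thm:upper} shows that the predictions made during the first
$T$ steps have mean squared error $O((d\log T)^{1+\beta}/T)$, regardless
of mixing and conditioning. Theorem~\ref{thm:lower} gives an ergodic MRP
and a horizon $T=O(d^3)$ for which this error is $\Omega(d^{1+\beta}/T)$.
Thus the dependence on the dimension is $d^{4/3}$ for $\gamma=1/2$ and
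$\lambda=0$. For $\gamma>0$, it is linear only at $\lambda=1$. The
original convergence theorem is recovered in Corollary~\ref{cor:as}.

\paragraph{Related work.}
\citet{Tagorti14} and \citet{Duan22} give finite-sample bounds for
LSTD($\lambda$) under mixing assumptions. The bounds of the latter are
sharper than ours once the trajectory is long relative to the mixing
time. Recent bounds for TD(0) avoid the smallest eigenvalue of the
feature covariance, but they require independent samples
\citep{Kobeissi26} or involve the mixing time \citep{Lee26}.

The closest result without mixing is by \citet{Lazaric12}, whose
pathwise LSTD is Uncorrected LSTD(0) without regularization. They bound
the error at the states already used for training, in terms of the
smallest positive eigenvalue of the Gram matrix. Our bound
\eqref{eq:insample} is an eigenvalue-free counterpart for all $\lambda$.
Our main bounds, \eqref{eq:track} and \eqref{eq:oracle}, concern
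predictions made before the corresponding rewards are seen.

Worst-case bounds for such predictions are known for other algorithms: a
first-order variant of TD($\lambda$) \citep{Schapire96}, and a
second-order algorithm with logarithmic regret \citep{Forster03} that
extends online ridge regression \citep{Vovk01,Azoury01}.
Theorem~\ref{thm:lower} shows that LSTD($\lambda$) has no such regret
bound when $\beta>0$. For estimators of instrumental-variable type, the
usual analysis multiplies a self-normalized bound \citep{Abbasi11} by a
sum of leverages, which gives the order $(d\log T)^2$; see
\citet{DellaVecchia23}. For LSTD($\lambda$), we replace this exponent $2$
with the exact exponent $1+\beta$.

Several of our tools are classical. The quadratic potential in
Section~\ref{sec:upper} is that of \citet{Lai82}. Lemma~\ref{lem:mix}
uses the device behind Carleman's formulas for analytic continuation
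\citep{Aizenberg93}. The lower bound uses a Toeplitz matrix with a
Fisher--Hartwig singularity. A related question, the polynomial growth of
triangular factors of nonsymmetric matrices, is studied by
\citet{Feischl20} for Galerkin methods.

\section{Uncorrected LSTD($\lambda$) on arbitrary trajectories}

\subsection{Settings}

Fix $\gamma\in[0,1)$, $\lambda\in[0,1]$, and a regularization coefficient
$\alpha>0$. Let $\rho\equiv\lambda\gamma$ and $H\equiv1/(1-\gamma)$.
Throughout, $C\ge1$ denotes a constant that depends \emph{only on
$\gamma$} and may change from line to line. We write $\|\cdot\|$ for the
Euclidean and operator norms, and
$\|\m u\|_{\m M}^2\equiv\m u^\top\m M\,\m u$. By \eqref{eq:beta},
\begin{align}
  0\le\psi\le\arcsin\gamma,
  \qquad
  \tan\psi=\frac{\gamma-\rho}{\sqrt{(1-\gamma^2)(1-\rho^2)}}.
  \label{eq:tan}
\end{align}

Our only assumption is that the features $\bsphi_t\in\R^d$ and the
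rewards $r_t\in[-1,1]$ are adapted to a filtration $({\cal F}_t)$. The
value at step $t$ is
\begin{align}
  V_t\equiv\E\left[\left.\sum_{k=0}^\infty\gamma^k\,r_{t+1+k}
  \,\right|{\cal F}_t\right]\in[-H,H].
\end{align}
In an MRP, $V_t$ is the value function at the current state. For a
deterministic sequence, it is the discounted return.

Let $\m z_{-1}=\m 0$, $\m z_t=\rho\,\m z_{t-1}+\bsphi_t$, and
$\m w_t\equiv\m z_t-\gamma\,\m z_{t-1}$. In the recursive form given by
Theorem~1 of \citet{Osogami20}, Uncorrected LSTD($\lambda$) is
\begin{align}
  \AU_T=\alpha\,\m I+\sum_{t=0}^{T-1}\m w_t\,\bsphi_t^\top,
  \quad
  \m b_T=\sum_{t=0}^{T-1}\m z_t\,r_{t+1},
  \quad
  \bstheta_T=(\AU_T)^{-1}\,\m b_T.
\end{align}
The inverse exists by Lemma~\ref{lem:sector} below. A general process has
no stationary distribution, so we define the temporal-difference fixed
point along the trajectory:
\begin{align}
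  \bar\bstheta_T\equiv(\AU_T)^{-1}\sum_{t=0}^{T-1}\m w_t\,V_t.
\end{align}
These are the weights obtained when the observed returns are replaced
with the true values. On a finite ergodic MRP they tend to the usual
fixed point. The corresponding predictions are
$\hat V_t\equiv\clip(\bsphi_t^\top\bstheta_t)$ and
$\bar V_t\equiv\clip(\bsphi_t^\top\bar\bstheta_t)$, where $\clip$ is the
projection onto $[-H,H]$. Our bounds involve
\begin{align}
  \Sig_T&\equiv\alpha\,\m I+\sum_{t=0}^{T-1}\bsphi_t\,\bsphi_t^\top,
  & D_T&\equiv\log\det(\Sig_T/\alpha),\\
  L_T(\bstheta)&\equiv\alpha\,\|\bstheta\|^2
  +\sum_{t=0}^{T-1}(V_t-\bsphi_t^\top\bstheta)^2,
  & L_T&\equiv\min_{\bstheta}L_T(\bstheta).
\end{align}
If $\|\bsphi_t\|\le1$ for all $t$, then
$D_T\le d\log(1+T/(\alpha d))$ by the inequality of arithmetic and
geometric means.

\subsection{Structure of the coefficient matrix}

Let $\m p_t\equiv(\m z_t+\m z_{t-1})/2$ and
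$\m q_t\equiv(\m z_t-\m z_{t-1})/2$. Define the $d\times2$ matrix
\begin{align}
  \m U_t\equiv\left(\sqrt{(1-\gamma)(1-\rho)}\;\m p_t,\;\;
  \sqrt{(1+\gamma)(1+\rho)}\;\m q_t\right)
\end{align}
and, with
$\Om\equiv\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$,
\begin{align}
  \m G_T\equiv\alpha\,\m I+\sum_{t=0}^{T-1}\m U_t\m U_t^\top,
  \qquad
  \m J_T\equiv-i\sum_{t=0}^{T-1}\m U_t\,\Om\,\m U_t^\top.
\end{align}
The matrix $\m J_T$ is Hermitian. The matrix
$\m B_T\equiv\m G_T+i\tan(\psi)\,\m J_T$ is real, and its symmetric part
is $\m G_T$.

\begin{lemma}
\label{lem:sector}
The following hold on every trajectory.
\begin{itemize}
\item[(a)] $\AU_T=\m B_T+\frac{1-\gamma\rho}{2}\,\m z_{T-1}\m z_{T-1}^\top$.
\item[(b)] Each of $\bsphi_t,\m w_t,\m z_t,\m z_{t-1}$ equals
  $\m U_t\m h$ for some $\m h\in\R^2$ that depends only on
  $(\gamma,\lambda)$ and has $0<\|\m h\|\le C$.
\item[(c)] $C^{-1}\sum_{t<T}\bsphi_t\bsphi_t^\top\preceq
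  \sum_{t<T}\m U_t\m U_t^\top\preceq C\sum_{t<T}\bsphi_t\bsphi_t^\top$,
  and hence $C^{-1}\Sig_T\preceq\m G_T\preceq C\,\Sig_T$.
\item[(d)] The numbers $\ell_t\equiv\tr(\m U_t^\top\m G_{t+1}^{-1}\m U_t)$
  satisfy $\ell_t\le2$ and $\sum_{t<T}\ell_t\le C\,D_T$.
\item[(e)] Each $\m M\in\{\AU_T,\m B_T\}$ is invertible, and
  $\|\m M^{-1}\m v\|_{\m G_T}\le\|\m v\|_{\m G_T^{-1}}$ for all
  $\m v\in\R^d$.
\end{itemize}
\end{lemma}

The analysis of online least squares needs a coefficient matrix that is
Hermitian and increases with $T$. The matrix $\m B_T$ is in general not
Hermitian, but
\begin{align}
  \m G_T(x)\equiv\m G_T+\tanh(x)\,\m J_T,\qquad x\in\R,
\end{align}
has both properties, and $\m B_T$ is its continuation to $x=i\psi$. The
next lemma uses this to write LSTD($\lambda$) as a mixture of
least-squares methods with complex weights, plus a remainder. Let $\nu$
be the Cauchy distribution with density $\psi/(\pi(x^2+\psi^2))$, or the
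point mass at $0$ if $\psi=0$.

\begin{lemma}
\label{lem:mix}
For every trajectory, every $T$, and every $K\ge0$, there is a matrix
$\m E$ with $\|\m E\|\le C\,e^{-K(\pi/2-\psi)}$ such that
\begin{align}
  \m B_T^{-1}=e^{K\psi}\int e^{iKx-x^2-\psi^2}\,\m G_T(x)^{-1}\,\nu(dx)
  +\m G_T^{-1/2}\,\m E\,\m G_T^{-1/2}.
\end{align}
\end{lemma}

\subsection{Convergence}

Balancing the two terms in Lemma~\ref{lem:mix} produces the exponent
$\beta$ in our main result.

\begin{theorem}
\label{thm:upper}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, the
following hold for all $T\ge1$ simultaneously:
\begin{align}
  \|\bstheta_T-\bar\bstheta_T\|_{\Sig_T}^2
  &\le C\left(D_T+\log\tfrac1\delta\right),\label{eq:last}\\
  \sum_{t=0}^{T-1}(\bsphi_t^\top\bstheta_T-V_t)^2
  &\le C\left(L_T+D_T+\log\tfrac1\delta\right),\label{eq:insample}\\
  \sum_{t=0}^{T-1}(\hat V_t-\bar V_t)^2
  &\le C\,(1+D_T)^\beta\left(D_T+\log\tfrac1\delta\right),\label{eq:track}\\
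  \sum_{t=0}^{T-1}(\hat V_t-V_t)^2
  &\le C\,(1+D_T)^\beta\left(L_T+D_T+\log\tfrac1\delta\right).\label{eq:oracle}
\end{align}
If $\|\bsphi_t\|^2\le\alpha$ for all $t$, then
\eqref{eq:track}--\eqref{eq:oracle} also hold without clipping.
\end{theorem}

If $V_t=\bsphi_t^\top\bstheta^\star$ for all $t$, then
$L_T\le\alpha\|\bstheta^\star\|^2$, and \eqref{eq:oracle} gives the rate
stated in the introduction. The theorem also yields convergence of the
weights.

\begin{corollary}
\label{cor:as}
(a) Let $\mu_T$ be the smallest eigenvalue of $\Sig_T$. Almost surely on
the event $(1+D_T)/\mu_T\to0$, we have
$\bstheta_T-\bar\bstheta_T\to\m 0$. If
$V_t=\bsphi_t^\top\bstheta^\star$ for all $t$, we also have
$\bstheta_T\to\bstheta^\star$ almost surely on that event.

(b) Consider a finite irreducible MRP with transition matrix $\m P$,
stationary distribution $\bspi$, expected rewards $\m r$, and a feature
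matrix $\bsPhi$ of full column rank. Then $\bstheta_T$ and
$\bar\bstheta_T$ converge almost surely to $\bar{\m A}^{-1}\bar{\m b}$,
where
\begin{align}
  \bar{\m A}&=\bsPhi^\top{\rm Diag}(\bspi)\,(\m I-\gamma\m P)\,(\m I-\rho\m P)^{-1}\bsPhi,\\
  \bar{\m b}&=\bsPhi^\top{\rm Diag}(\bspi)\,(\m I-\rho\m P)^{-1}\m r.
\end{align}
\end{corollary}

Part (b) is the convergence theorem of \citet{Osogami20}. The condition
in part (a) is the one that \citet{Lai82} use for ordinary least squares.

\subsection{Relation to Boyan's LSTD($\lambda$)}

Boyan's LSTD($\lambda$) uses the same $\m b_T$ with
\begin{align}
  \AB_T=\alpha\,\m I+\sum_{t=0}^{T-1}\m z_t\,(\bsphi_t-\gamma\,\bsphi_{t+1})^\top
  =\AU_T-\gamma\,\m z_{T-1}\,\bsphi_T^\top.
  \label{eq:Boyan}
\end{align}
Let $\hat V_t^{\rm Boy}\equiv\clip(\bsphi_t^\top(\AB_t)^{-1}\m b_t)$. When
$\AB_t$ is singular, let $\hat V_t^{\rm Boy}$ be any number in $[-H,H]$.

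\begin{proposition}
\label{prop:Boyan}
On every trajectory, $\sum_{t<T}(\hat V_t^{\rm Boy}-\hat V_t)^2\le C\,D_T$
for all $T$. Hence \eqref{eq:track}--\eqref{eq:oracle} also hold with
$\hat V_t^{\rm Boy}$ in place of $\hat V_t$.
\end{proposition}

\subsection{Sharpness}

\begin{theorem}
\label{thm:lower}
Let $\alpha=1$, and let $\gamma$, $\lambda$, and $d\ge1$ be arbitrary.
The following examples have $\|\bsphi_t\|\le1$ and $d/3\le D_T\le C\,d$.
The lower bounds hold for both Uncorrected and Boyan's LSTD($\lambda$),
with or without clipping.
\begin{itemize}
\item[(a)] There are a finite ergodic MRP whose value function is zero
  (so that $L_T=0$), an initial state, and $T\le C\,d^3$ such that, with
  probability one,
  \begin{align}
    \sum_{t=0}^{T-1}(\hat V_t-V_t)^2\ge\frac{d^{1+\beta}}{6000}.
  \end{align}
\item[(b)] For every integer $n\ge1$, there are a deterministic
  trajectory and $T\in[n\,d,\;C\,n\,d^3]$ such that
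  \begin{align}
    L_T\le2H^2\,n\,d
    \qquad\mbox{and}\qquad
    \sum_{t=0}^{T-1}(\hat V_t-V_t)^2\ge\frac{n\,d^{1+\beta}}{6000}.
  \end{align}
\end{itemize}
\end{theorem}

Part (a) shows that the term $D_T^{1+\beta}$ in \eqref{eq:oracle} is
optimal up to a constant. Letting $n\to\infty$ in part (b) shows the same
for the factor $D_T^\beta$ in front of $L_T$, even if an additive term
$o(T)$ is allowed for each fixed $d$. All constants are uniform in
$\lambda$. For fixed $\gamma>0$, the loss relative to linear regression
on trajectories with $D_T\le D$ therefore stays bounded as $D\to\infty$
exactly when $1-\lambda=O(1/\log D)$.

The sharpness is in terms of $D_T$. In terms of $d$ and $T$, our upper
and lower bounds differ by a power of $\log T$. We have not optimized the
dependence of $C$ on $\gamma$.

\appendix

\section{Proofs}

This section establishes Lemmas~\ref{lem:sector}--\ref{lem:mix},
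Theorem~\ref{thm:upper}, Corollary~\ref{cor:as}, and
Proposition~\ref{prop:Boyan}, in that order. Theorem~\ref{thm:lower} is
treated in Section~\ref{sec:lower}.

\subsection{Proof of Lemma~\ref{lem:sector}}

We have $\m z_t=\m p_t+\m q_t$, $\m z_{t-1}=\m p_t-\m q_t$, and
\begin{align}
  \m w_t=(1-\gamma)\,\m p_t+(1+\gamma)\,\m q_t,
  \qquad
  \bsphi_t=(1-\rho)\,\m p_t+(1+\rho)\,\m q_t.
\end{align}
Both square roots in $\m U_t$ are at least $1-\gamma$, so (b) follows.
Multiplying out gives
\begin{align}
  \m w_t\bsphi_t^\top
  &=\m U_t\m U_t^\top+(\gamma-\rho)(\m q_t\m p_t^\top-\m p_t\m q_t^\top)
  +(1-\gamma\rho)(\m q_t\m p_t^\top+\m p_t\m q_t^\top)\label{eq:before}\\
  &=\m U_t\,(\m I+\tan(\psi)\,\Om)\,\m U_t^\top
  +\frac{1-\gamma\rho}{2}\,(\m z_t\m z_t^\top-\m z_{t-1}\m z_{t-1}^\top),
  \label{eq:after}
\end{align}
where \eqref{eq:tan} takes us from \eqref{eq:before} to \eqref{eq:after}.
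The last term telescopes when summed over $t$, which proves (a).

The first inequality of (c) follows from (b). For the second, note that
\begin{align}
  \m U_t\m U_t^\top\preceq4\,(\m p_t\m p_t^\top+\m q_t\m q_t^\top)
  =2\,(\m z_t\m z_t^\top+\m z_{t-1}\m z_{t-1}^\top),
\end{align}
and that Young's convolution inequality gives
$\sum_{t<T}(\m u^\top\m z_t)^2\le H^2\sum_{t<T}(\m u^\top\bsphi_t)^2$ for
every $\m u\in\R^d$.

Since $\m U_t\m U_t^\top\preceq\m G_{t+1}$, the $2\times2$ matrix
$\m U_t^\top\m G_{t+1}^{-1}\m U_t$ is at most $\m I$, so $\ell_t\le2$.
The inequality $1-y\le-\log y$ gives
\begin{align}
  \ell_t=\tr(\m I-\m G_{t+1}^{-1}\m G_t)\le\log\det\m G_{t+1}-\log\det\m G_t.
\end{align}
Thus $\sum_{t<T}\ell_t\le\log\det(\m G_T/\alpha)\le C\,D_T$, where we use
(c) and $\log(1+Cy)\le C\log(1+y)$ for $y\ge0$. This proves (d).

By (a), both choices of $\m M$ satisfy
$\m u^\top\m M\,\m u\ge\|\m u\|_{\m G_T}^2$ for all real $\m u$, so they
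are invertible. Taking $\m u=\m M^{-1}\m v$ gives
$\|\m u\|_{\m G_T}^2\le\m u^\top\m v\le\|\m u\|_{\m G_T}\|\m v\|_{\m G_T^{-1}}$,
which proves (e). \qed

\subsection{Proof of Lemma~\ref{lem:mix}}

If $\psi=0$, we can take $\m E=\m 0$, so assume $\psi>0$. The eigenvalues
of $-i\Om$ are $\pm1$, and hence $\pm\m J_T\preceq\m G_T-\alpha\m I$. The
Hermitian matrix $\m G_T^{-1/2}\m J_T\m G_T^{-1/2}$ therefore has its
eigenvalues in $(-1,1)$. By diagonalizing it, we reduce the lemma to the
following bound, uniformly in $\sigma\in(-1,1)$:
\begin{align}
  \left|\frac{1}{1+i\sigma\tan\psi}
  -e^{K\psi}\int\frac{e^{iKx-x^2-\psi^2}}{1+\sigma\tanh x}\,\nu(dx)\right|
  \le C\,e^{-K(\pi/2-\psi)}.
  \label{eq:scalar}
\end{align}

Write $\sigma=\tanh u$, and consider the meromorphic function
\begin{align}
  f(\zeta)\equiv e^{iK(\zeta-i\psi)-\zeta^2-\psi^2}\,
  \frac{\psi}{\pi(\zeta^2+\psi^2)}\,
  \frac{\cosh u\,\cosh\zeta}{\cosh(\zeta+u)}.
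\end{align}
Its last factor equals $1/(1+\sigma\tanh\zeta)$, so the subtracted term in
\eqref{eq:scalar} is $\int_\R f(x)\,dx$. In the strip
$0\le\im\zeta\le\pi$, the function $f$ tends to zero uniformly as
$|\re\zeta|\to\infty$. Its only possible poles there are simple poles at
$i\psi$ and $\zeta_0\equiv-u+i\pi/2$. The residue theorem gives
\begin{align}
  \int_\R f(x)\,dx-\frac{1}{1+i\sigma\tan\psi}
  =2\pi i\,{\rm Res}_{\zeta_0}f+\int_\R f(x+i\pi)\,dx.
\end{align}
From $|\cosh\zeta_0|=|\sinh u|$ and
$|\zeta_0^2+\psi^2|\ge\pi^2/4-\psi^2$, we obtain
\begin{align}
  |{\rm Res}_{\zeta_0}f|
  \le e^{-K(\pi/2-\psi)}\,
  \frac{\psi\,e^{\pi^2/4}}{\pi(\pi^2/4-\psi^2)}\,
  e^{-u^2}\cosh u\,|\sinh u|.
\end{align}
This is at most $C\,e^{-K(\pi/2-\psi)}$ uniformly in $u$, because
$\psi\le\arcsin\gamma<\pi/2$. From $\tanh(x+i\pi)=\tanh x$ and
$1-|\tanh x|\ge e^{-2|x|}$, we obtain
\begin{align}
  |f(x+i\pi)|\le e^{-K(\pi-\psi)}\,
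  \frac{\psi\,e^{\pi^2}}{\pi(\pi^2-\psi^2)}\,e^{-x^2+2|x|},
\end{align}
whose integral is at most $C\,e^{-K(\pi-\psi)}$. Together these bounds
give \eqref{eq:scalar}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

\paragraph{Two error sequences.}
Let $\varepsilon_{t+1}\equiv r_{t+1}+\gamma V_{t+1}-V_t$. Given
${\cal F}_t$, it has mean zero and lies in $[-H-V_t,\,H-V_t]$.
Substituting $r_{t+1}=\varepsilon_{t+1}+V_t-\gamma V_{t+1}$ into $\m b_T$
and summing by parts, we have
\begin{align}
  \AU_T\,(\bstheta_T-\bar\bstheta_T)
  =\sum_{t=0}^{T-1}\m z_t\,\varepsilon_{t+1}-\gamma\,\m z_{T-1}V_T.
  \label{eq:noise}
\end{align}
For any $\bstheta\in\R^d$, we also have
\begin{align}
  \AU_T\,(\bar\bstheta_T-\bstheta)
  =-\alpha\,\bstheta+\sum_{t=0}^{T-1}\m w_t\,(V_t-\bsphi_t^\top\bstheta).
  \label{eq:approx}
\end{align}
We treat two cases together:
\begin{itemize}
\item[(I)] $\m m_T$ is the right-hand side of \eqref{eq:approx}, and
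  ${\cal E}_T\equiv L_T(\bstheta)$.
\item[(II)] $\m m_T\equiv\sum_{t<T}\m z_t\,\varepsilon_{t+1}$, and
  ${\cal E}_T\equiv D_T+\log(1/\delta)$.
\end{itemize}
In both cases, ${\cal E}_T$ is nondecreasing in $T$, and
Lemma~\ref{lem:sector}(b) gives $\m m_{t+1}=\m m_t+\m U_t\m a_t$ with
$\m a_t\in\R^2$. In case (I), $\|\m a_t\|\le C\,|V_t-\bsphi_t^\top\bstheta|$.
In case (II), $\m a_t=\m h\,\varepsilon_{t+1}$, where $\m z_t=\m U_t\m h$.

\paragraph{The Hermitian problems.}
Fix $x\in\R$, and let
$\m\Delta_t\equiv\m G_{t+1}(x)-\m G_t(x)
=\m U_t(\m I-i\tanh(x)\,\Om)\,\m U_t^\top$.
The middle factor has eigenvalues $1\pm\tanh x\in[e^{-2|x|},2]$, so
\begin{align}
  \m\Delta_t\succeq e^{-2|x|}\,\m U_t\m U_t^\top,
  \qquad
  e^{-2|x|}\,\m G_t\preceq\m G_t(x)\preceq2\,\m G_t.
  \label{eq:compare}
\end{align}
It follows that
\begin{align}
  \m G_t(x)^{-1}-\m G_{t+1}(x)^{-1}
  &=\m G_{t+1}(x)^{-1}\left(\m\Delta_t+\m\Delta_t\m G_t(x)^{-1}\m\Delta_t\right)\m G_{t+1}(x)^{-1}\notag\\
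  &\succeq e^{-2|x|}\,\m G_{t+1}(x)^{-1}\,\m U_t\m U_t^\top\,\m G_{t+1}(x)^{-1}.
  \label{eq:decrease}
\end{align}
Define
\begin{align}
  Q_t(x)&\equiv e^{-2|x|}\,\m m_t^\top\m G_t(x)^{-1}\m m_t\ge0,\\
  \m y_t(x)&\equiv e^{-2|x|}\,\m U_t^\top\m G_{t+1}(x)^{-1}\m m_t\in\mathbb{C}^2.
\end{align}
Both are bounded in $x$ by \eqref{eq:compare}. We expand $Q_{t+1}(x)$ with
$\m m_{t+1}=\m m_t+\m U_t\m a_t$. Applying \eqref{eq:decrease} to the term
quadratic in $\m m_t$ and \eqref{eq:compare} to the term quadratic in
$\m a_t$, we obtain
\begin{align}
  Q_{t+1}(x)\le Q_t(x)-\|\m y_t(x)\|^2+2\,\m a_t^\top\re\m y_t(x)+\ell_t\,\|\m a_t\|^2.
  \label{eq:step}
\end{align}

Let $Y_t\equiv\int\|\m y_t(x)\|^2\,\nu(dx)$ and
$\bar{\m y}_t\equiv\int\re\m y_t(x)\,\nu(dx)$, so that
$\|\bar{\m y}_t\|^2\le Y_t$. Because $\nu([-\psi,\psi])\ge1/2$,
\eqref{eq:compare} gives
$\int Q_T\,d\nu\ge\frac14e^{-\pi}\|\m m_T\|_{\m G_T^{-1}}^2$. Summing
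\eqref{eq:step} over $t$ and integrating over $x$ yields
\begin{align}
  \frac{e^{-\pi}}{4}\|\m m_T\|_{\m G_T^{-1}}^2+\sum_{t=0}^{T-1}Y_t
  \le\frac{\|\m m_0\|^2}{\alpha}
  +\sum_{t=0}^{T-1}\left(2\,\m a_t^\top\bar{\m y}_t+\ell_t\,\|\m a_t\|^2\right).
  \label{eq:potential}
\end{align}

In case (I), we have $\|\m m_0\|^2/\alpha=\alpha\|\bstheta\|^2$, and each
summand on the right is at most $Y_t/2+4\|\m a_t\|^2$.

In case (II), we have $\m m_0=\m 0$, and
$\sum_{t<T}\ell_t\|\m a_t\|^2\le C\,D_T$ by Lemma~\ref{lem:sector}(d).
The variable $\xi_t\equiv2\,\m h^\top\bar{\m y}_t$ is
${\cal F}_t$-measurable, with $\xi_t^2\le4\|\m h\|^2\,Y_t$. By Hoeffding's
lemma,
$\exp\sum_{t<T}(c\,\xi_t\varepsilon_{t+1}-c^2H^2\xi_t^2/2)$ is a
nonnegative supermartingale for any $c>0$. We take
$c=1/(4H^2\|\m h\|^2)$ and apply Ville's maximal inequality. With
probability at least $1-\delta$, we get
\begin{align}
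  \sum_{t=0}^{T-1}2\,\m a_t^\top\bar{\m y}_t
  \le\frac12\sum_{t=0}^{T-1}Y_t+4H^2\|\m h\|^2\log\frac1\delta
  \quad\mbox{for all }T.
\end{align}

We work on this event from now on. The rest of the argument is
deterministic. In both cases, and for all $T$ and $\bstheta$,
\eqref{eq:potential} and the monotonicity of ${\cal E}_T$ give
\begin{align}
  \max_{t\le T}\|\m m_t\|_{\m G_t^{-1}}^2+\sum_{t=0}^{T-1}Y_t\le C\,{\cal E}_T.
  \label{eq:energy}
\end{align}

\paragraph{The final weights.}
By Lemma~\ref{lem:sector}(b,d),
$\|\m z_{T-1}\|_{\m G_T^{-1}}^2\le C\,\ell_{T-1}\le C\,D_T$. Applying
Lemma~\ref{lem:sector}(c,e) and \eqref{eq:energy} to \eqref{eq:noise}
proves \eqref{eq:last}. Applying them to \eqref{eq:approx} gives
\begin{align}
  \|\bar\bstheta_T-\bstheta\|_{\Sig_T}^2\le C\,L_T(\bstheta).
  \label{eq:bar}
\end{align}
The left-hand side of \eqref{eq:insample} is at most
$2\|\bstheta_T-\bstheta\|_{\Sig_T}^2+2L_T(\bstheta)$. Hence
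\eqref{eq:insample} follows from \eqref{eq:last} and \eqref{eq:bar} with
the minimizing $\bstheta$.

\paragraph{Continuation to $\m B_t$.}
Lemma~\ref{lem:mix}, together with $e^{-x^2}\le e^{1-2|x|}$ and
$\m G_{t+1}\succeq\m G_t$, gives for every $K\ge0$
\begin{align}
  \|\m U_t^\top\m B_{t+1}^{-1}\m m_t\|
  \le e^{1+K\psi}\sqrt{Y_t}
  +C\,e^{-K(\pi/2-\psi)}\sqrt{\ell_t}\;\|\m m_t\|_{\m G_t^{-1}}.
\end{align}
We square, sum, and use \eqref{eq:energy} and Lemma~\ref{lem:sector}(d):
\begin{align}
  \sum_{t=0}^{T-1}\|\m U_t^\top\m B_{t+1}^{-1}\m m_t\|^2
  &\le C\,e^{2K\psi}\left(1+e^{-K\pi}D_T\right){\cal E}_T\label{eq:beforeK}\\
  &\le C\,(1+D_T)^\beta\,{\cal E}_T.\label{eq:afterK}
\end{align}
To pass from \eqref{eq:beforeK} to \eqref{eq:afterK}, we choose
$K=\frac1\pi\log(1+D_T)$. This choice may depend on the trajectory,
because \eqref{eq:energy} does not involve $K$.

\paragraph{The predictions.}
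Let ${\cal T}$ be the set of $t<T$ with
$\bsphi_t^\top\Sig_t^{-1}\bsphi_t\le1$. Every other step at least doubles
$\det\Sig_t$, so at most $D_T/\log2$ steps lie outside ${\cal T}$. There
are no such steps if $\|\bsphi_t\|^2\le\alpha$ for all $t$.

For $t\in{\cal T}$, we have $\Sig_{t+1}\preceq2\,\Sig_t$, and hence
$\m G_{t+1}\preceq C\,\m G_t$ by Lemma~\ref{lem:sector}(c).
Lemma~\ref{lem:sector}(e) then gives
\begin{align}
  \|\m U_t^\top(\AU_t)^{-1}\m U_t\|\le\|\m G_t^{-1/2}\m U_t\|^2\le C\,\ell_t.
  \label{eq:leverage}
\end{align}
In particular, by Lemma~\ref{lem:sector}(b,d),
\begin{align}
  \kappa_t\equiv\gamma\,\bsphi_t^\top(\AU_t)^{-1}\m z_{t-1}
  \quad\mbox{satisfies}\quad
  \sum_{t\in{\cal T}}\kappa_t^2\le C\,D_T
  \label{eq:kappa}
\end{align}
on every trajectory. By Lemma~\ref{lem:sector}(a,b),
$\m B_{t+1}-\AU_t=\m U_t\m N\m U_t^\top$ for a $2\times2$ matrix with
$\|\m N\|\le C$. Therefore
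\begin{align}
  \m U_t^\top(\AU_t)^{-1}
  =\left(\m I+\m U_t^\top(\AU_t)^{-1}\m U_t\,\m N\right)\m U_t^\top\m B_{t+1}^{-1}.
\end{align}
For $t\in{\cal T}$, the factor in parentheses has norm at most $C$ by
\eqref{eq:leverage}. With \eqref{eq:afterK} and
Lemma~\ref{lem:sector}(b), this shows
\begin{align}
  \sum_{t\in{\cal T}}\left(\bsphi_t^\top(\AU_t)^{-1}\m m_t\right)^2
  \le C\,(1+D_T)^\beta\,{\cal E}_T.
\end{align}
The quantity being squared is $\bsphi_t^\top(\bar\bstheta_t-\bstheta)$ in
case (I), and $\bsphi_t^\top(\bstheta_t-\bar\bstheta_t)+\kappa_tV_t$ in
case (II). Using \eqref{eq:kappa}, we conclude that
\begin{align}
  \sum_{t\in{\cal T}}\left(\bsphi_t^\top(\bar\bstheta_t-\bstheta)\right)^2
  &\le C\,(1+D_T)^\beta\,L_T(\bstheta),\label{eq:finalI}\\
  \sum_{t\in{\cal T}}\left(\bsphi_t^\top(\bstheta_t-\bar\bstheta_t)\right)^2
  &\le C\,(1+D_T)^\beta\left(D_T+\log\tfrac1\delta\right).\label{eq:finalII}
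\end{align}
Clipping is $1$-Lipschitz and fixes $V_t$. Each step outside ${\cal T}$
contributes at most $4H^2$ to \eqref{eq:track} and to \eqref{eq:oracle}.
Thus \eqref{eq:finalII} implies \eqref{eq:track}. Finally, let $\bstheta$
minimize $L_T(\cdot)$ and write
\begin{align}
  \bsphi_t^\top\bstheta_t-V_t
  =\bsphi_t^\top(\bstheta_t-\bar\bstheta_t)
  +\bsphi_t^\top(\bar\bstheta_t-\bstheta)+(\bsphi_t^\top\bstheta-V_t).
\end{align}
Then \eqref{eq:finalI}--\eqref{eq:finalII} imply \eqref{eq:oracle}.
Clipping was needed only outside ${\cal T}$, which proves the last
assertion of the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:as}}

Letting $\delta\to0$ in \eqref{eq:last} shows that
$\sup_T\mu_T\|\bstheta_T-\bar\bstheta_T\|^2/(1+D_T)$ is almost surely
finite. If $V_t=\bsphi_t^\top\bstheta^\star$, then \eqref{eq:bar}, which
holds on every trajectory, gives
$\mu_T\|\bar\bstheta_T-\bstheta^\star\|^2\le C\alpha\|\bstheta^\star\|^2$.
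This proves (a).

In (b), $\Sig_T/T$ converges almost surely to
$\bsPhi^\top{\rm Diag}(\bspi)\bsPhi\succ\m 0$, and $D_T=O(\log T)$, so (a)
applies. It remains to find the limit of $\bar\bstheta_T$, which we do by
ergodic averaging as in \citet{Osogami19}. We have
$\m w_t=\sum_{k=0}^tc_k\,\bsphi_{t-k}$, where the $c_k$ are the absolutely
summable Taylor coefficients of $(1-\gamma y)/(1-\rho y)$. Let $s_t$ be
the state at step $t$, and let $\m u$ be any function on the states. The
ergodic theorem for each $k$, with dominated convergence in $k$, gives
\begin{align}
  \lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\m w_t\,\m u(s_t)
  &=\sum_{k=0}^\infty c_k\,\bsPhi^\top{\rm Diag}(\bspi)\,\m P^k\,\m u\\
  &=\bsPhi^\top{\rm Diag}(\bspi)\,(\m I-\gamma\m P)(\m I-\rho\m P)^{-1}\m u
\end{align}
almost surely. Taking $\m u$ to be the columns of $\bsPhi$ shows
$\AU_T/T\to\bar{\m A}$. Taking $\m u=(\m I-\gamma\m P)^{-1}\m r$ shows
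$\frac1T\sum_{t<T}\m w_tV_t\to\bar{\m b}$. By
Lemma~\ref{lem:sector}(a,c), the symmetric part of $\bar{\m A}$ is
positive definite. Hence $\bar\bstheta_T\to\bar{\m A}^{-1}\bar{\m b}$.
\qed

\subsection{Proof of Proposition~\ref{prop:Boyan}}

Suppose first that $|\kappa_t|\le1/2$. By \eqref{eq:Boyan} and the
Sherman--Morrison formula, $\AB_t$ is invertible, and
$y\equiv\bsphi_t^\top(\AB_t)^{-1}\m b_t$ satisfies
\begin{align}
  \bsphi_t^\top\bstheta_t=(1-\kappa_t)\,y.
\end{align}
If $|y|>2H$, the two clipped predictions coincide. Otherwise they differ
by at most $2H|\kappa_t|$. If instead $|\kappa_t|>1/2$, they differ by at
most $2H\le4H|\kappa_t|$. By \eqref{eq:kappa},
\begin{align}
  \sum_{t=0}^{T-1}(\hat V_t^{\rm Boy}-\hat V_t)^2
  \le16H^2\sum_{t\in{\cal T}}\kappa_t^2+\frac{4H^2D_T}{\log2}\le C\,D_T,
\end{align}
as claimed. \qed

\section{Details of the lower bound}
\label{sec:lower}

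We first show that a trajectory can add to $\AU$ any matrix whose
numerical range lies strictly inside the sector $|\arg\xi|\le\psi$. We
then use this to steer $\AU$ to a triangular matrix near the edge of that
sector, and deduce Theorem~\ref{thm:lower}. Let
$\chi\equiv1+\gamma\rho\in[1,2]$ and $\eta\equiv d^{-\beta}$, and let
$\m e_k$ be the $k$-th unit vector.

\subsection{Attainable coefficient matrices}

Since $\bsphi_t=\m z_t-\rho\,\m z_{t-1}$, we may specify the traces in
place of the features. A \emph{block} is a finite sequence of traces that
is preceded by $\m 0$ and ends with $\m 0$. Its \emph{increment} is the
sum of $\m w_t\bsphi_t^\top$ over its steps. Increments add when blocks
are concatenated. Multiplying all traces by a real matrix $\m F$ changes
an increment $\m X$ into $\m F\m X\m F^\top$. The block $(\m u,\m 0)$,
which we call a \emph{pair}, has features $\m u,-\rho\,\m u$ and increment
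$\chi\,\m u\m u^\top$.

\begin{lemma}
\label{lem:block}
Let $\m X\in\R^{d\times d}$ have positive definite symmetric part and
satisfy
\begin{align}
  |\im\m u^*\m X\m u|\le\tau\,\re\m u^*\m X\m u
  \quad\mbox{for all }\m u\in\mathbb{C}^d,
  \qquad\tau\equiv\frac{\tan\psi}{1+\eta/2}.
  \label{eq:inside}
\end{align}
Then $\m X$ is the increment of a block of length at most
$C\,d\,(1+\|\m X\|)/\eta$ whose features have norm at most $1$.
\end{lemma}

\begin{proof}
Let $\m R\equiv\cos(\omega)\,\m I+\sin(\omega)\,\Om$ be a planar rotation.
Concatenate the blocks $(\m e_j,\m R\m e_j,\ldots,\m R^{l}\m e_j,\m 0)$
for $j=1,2$. The increment is
\begin{align}
  &(l+1)\,\chi\,\m I-l\,(\rho\,\m R+\gamma\,\m R^{-1})\notag\\
  &\qquad=\big((l+1)\,\chi-l\,(\gamma+\rho)\cos\omega\big)\,\m I
  +l\,(\gamma-\rho)\sin(\omega)\,\Om.
\end{align}
The coefficient of $\m I$ is positive, because
$\chi^2-(\gamma+\rho)^2=(1-\gamma^2)(1-\rho^2)>0$. The ratio of the
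coefficient of $\Om$ to that of $\m I$ is $0$ at $\omega=0$. At
$\omega=\arccos((\gamma+\rho)/\chi)$, it equals
\begin{align}
  \tan(\psi)\left(1+\frac{\chi^2}{l\,(1-\gamma^2)(1-\rho^2)}\right)^{-1},
\end{align}
which is at least $\tau$ for some $l\le C/\eta$. By continuity and
scaling, every $\m I+\tau'\Om$ with $0\le\tau'\le\tau$ is the increment of
a planar block of length at most $C/\eta$.

Let $\m X_{\rm s}$ be the symmetric part of $\m X$. By \eqref{eq:inside},
$\m X_{\rm s}^{-1/2}\m X\m X_{\rm s}^{-1/2}$ is the identity plus a
skew-symmetric matrix of norm at most $\tau$. In a suitable orthonormal
basis, it is a direct sum of matrices $\m I+\tau'\Om$ as above and at most
one scalar $1$, for which we use a pair. Thus $\m X$ is the increment of a
block of length at most $C\,d/\eta$. Lemma~\ref{lem:sector}(a,c), applied
to this block, gives $\sum_t\bsphi_t\bsphi_t^\top\preceq C\,\m X_{\rm s}$,
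so $\|\bsphi_t\|^2\le k\equiv\lceil C\|\m X\|\rceil$. We scale the block
by $k^{-1/2}$ and repeat it $k$ times.
\end{proof}

\subsection{A triangular matrix near the edge of the sector}

Let $\m S$ be the $d\times d$ matrix with ones on the superdiagonal and
zeros elsewhere, and let $\m 1$ be the vector of ones. With powers of
$\m I-\m S$ given by the binomial series, define
\begin{align}
  \m M&\equiv(\m I-\m S)^\beta+2\eta\,\m I,\\
  \Gam&\equiv\tfrac18\,(2\,\m I-\m S-\m S^\top)+\eta\,\m I,\\
  \m v&\equiv(\m I-\m S)^{-\beta}\,\m 1.
\end{align}
The matrix $\m M$ is upper triangular with diagonal entries $1+2\eta$.

\begin{lemma}
\label{lem:triangular}
(a) The matrix $\m M-\Gam$ satisfies the assumptions of
Lemma~\ref{lem:block}.
(b) $\|\m M\|\le4$, $\eta\,\m I\preceq\Gam\preceq2\,\m I$, and
$\det\Gam\ge8^{-d}$.
(c) The entries of $\m v$ lie in $[1,3d^\beta]$, those of $\m M\m v$ lie
in $[1,7]$, and $\|\m v\|^2\ge d^{1+2\beta}/3$.
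\end{lemma}

\begin{proof}
Let $g\equiv|1-e^{i\omega}|\le\min\{2,|\omega|\}$ and
$\xi(\omega)\equiv(1-e^{i\omega})^\beta-g^2/8$. The binomial series
converges absolutely on the unit circle, so for a unit vector
$\m u\in\mathbb{C}^d$,
\begin{align}
  \m u^*(\m M-\Gam)\,\m u=\eta+\frac{1}{2\pi}\int_{-\pi}^{\pi}
  \xi(\omega)\,\Big|\sum_{k=1}^du_k\,e^{-ik\omega}\Big|^2d\omega.
  \label{eq:symbol}
\end{align}
For $0<|\omega|\le\pi$, the argument of $(1-e^{i\omega})^\beta$ has
absolute value $\psi\,(1-|\omega|/\pi)$. Hence
\begin{align}
  \sin(\psi)\re\xi-\cos(\psi)\,|\im\xi|
  &=g^\beta\sin\frac{\psi|\omega|}{\pi}-\frac{g^2}{8}\sin\psi\\
  &\ge\left(\frac g2\cdot\frac g\pi-\frac{g^2}{8}\right)\sin\psi\ge0,
\end{align}
where we use $g^\beta\ge g/2$ and the concavity of the sine. If
$\psi>0$, it follows that $\xi(\omega)$ lies in the convex set
$\{\xi:0\le\re\xi\le2,\ |\im\xi|\le\tan(\psi)\re\xi\}$. If $\psi=0$, this
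also holds, because $\xi=1-g^2/8$. By Parseval's identity, the integral
term in \eqref{eq:symbol} is an average of $\xi(\omega)$, so it lies in
the same set. On that set, $\re\xi\le(\eta+\re\xi)/(1+\eta/2)$. This
proves (a).

The Toeplitz matrix $(\m I-\m S)^\beta$ has norm at most
$\sup_\omega g^\beta\le2$. The matrix $2\,\m I-\m S-\m S^\top$ has
eigenvalues in $[0,4]$ and determinant $d+1$. This proves (b).

Since $\m v=(\m I-\m S)^{-1-\beta}\m e_d$, we have
$v_{d-j}=\prod_{l=1}^j(1+\beta/l)$ for $0\le j<d$. The inequalities
$(1+1/l)^\beta\le1+\beta/l\le e^{\beta/l}$ give
$(j+1)^\beta\le v_{d-j}\le3d^\beta$. Part (c) follows from
$\m M\m v=\m 1+2\eta\,\m v$ and
$\sum_{j=1}^dj^{2\beta}\ge d^{1+2\beta}/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $n\ge1$ and signs $\sigma_1,\ldots,\sigma_d\in\{-1,1\}$. We build a
trajectory in three phases.

In the first phase, for each $k=1,\ldots,d$, we run $n$ copies of the pair
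$((n\chi)^{-1/2}\m e_k,\m 0)$. The reward that follows the first step of
each copy is $\sigma_k$. All other rewards, in all phases, are zero. At
the end of this phase,
\begin{align}
  \AU_t=2\,\m I,\qquad\Sig_t\succeq\tfrac32\,\m I,\qquad
  \m b_t=\m b\equiv\sqrt{n/\chi}\;(\sigma_1,\ldots,\sigma_d)^\top,
\end{align}
and $\m b_t$ does not change afterwards. Choose an orthogonal matrix
$\m O$ and $a>0$ such that $\m F\equiv\sqrt2\,\m O\,\Gam^{-1/2}$ satisfies
$\m b=a\,\m F\m M\m v$. Then $\m F\Gam\m F^\top=2\,\m I$.
Lemma~\ref{lem:triangular} gives $\|\m F\|^2\le2d^\beta$ and
$d\le\|\m F\m M\m v\|^2\le98\,d^{1+\beta}$. Since
$nd/2\le\|\m b\|^2\le nd$, we have
\begin{align}
  \frac{n}{196\,d^\beta}\le a^2\le n.
  \label{eq:scale}
\end{align}

In the second phase, we run a block with increment
$\m F(\m M-\Gam)\m F^\top$. The assumptions of Lemma~\ref{lem:block} are
preserved under real congruence, so such a block exists, with length at
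most $C\,d^{1+2\beta}$ and features of norm at most $1$. At the end of
this phase, $\AU_t=\m F\m M\m F^\top$.

In the third phase, let $N\equiv\lceil9\,n\,d^{2\beta}\rceil$. For
$k=1,\ldots,d$ in this order, we run $N$ copies of the pair
$(N^{-1/2}\m F\m e_k,\m 0)$. These features also have norm at most $1$.
Let $t$ be the first step of one of the copies for index $k$. Then
$\m z_{t-1}=\m 0$, and
\begin{align}
  \AB_t=\AU_t=\m F\,(\m M+\m\Theta)\,\m F^\top,
\end{align}
where $\m\Theta$ is diagonal with entries in $[0,2]$ and $\Theta_{jj}=0$
for $j>k$. Because $\m M$ is upper triangular, back substitution shows
that $(\m M+\m\Theta)^{-1}\m M\m v$ agrees with $\m v$ in all coordinates
$j>k$. Its $k$-th coordinate is then $v_kM_{kk}/(M_{kk}+\Theta_{kk})$.
Both algorithms therefore predict
\begin{align}
  \bsphi_t^\top\bstheta_t
  =\frac{a}{\sqrt N}\,\m e_k^\top(\m M+\m\Theta)^{-1}\m M\m v
  \in\left[\frac{a\,v_k}{3\sqrt N},\;\frac{a\,v_k}{\sqrt N}\right]\subset[0,1],
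\end{align}
and clipping has no effect. By \eqref{eq:scale} and
Lemma~\ref{lem:triangular}(c), the squares of these $dN$ predictions sum
to at least
\begin{align}
  \frac{a^2\,\|\m v\|^2}{9}\ge\frac{n\,d^{1+\beta}}{196\cdot27}
  \ge\frac{n\,d^{1+\beta}}{6000}.
  \label{eq:loss}
\end{align}

After padding with zero features if necessary, the total length $T$ does
not depend on the signs, and $nd\le T\le C\,n\,d^3$. The final
coefficient matrix is $\m F(\m M+\chi\m I)\m F^\top$, so
Lemma~\ref{lem:sector}(a,c) gives $\Sig_T\preceq C\,\m F\m F^\top$. We
have $\det(\m F\m F^\top)=2^d/\det\Gam\le16^d$ and
$\Sig_T\succeq\frac32\m I$. Hence $d/3\le D_T\le C\,d$.

For (b), take all signs to be $+1$, and let all rewards and features after
the third phase be zero. Then $V_t=0$ after the first phase, which has
$2nd$ steps. Hence $L_T\le L_T(\m 0)\le2H^2nd$, and \eqref{eq:loss} is a
lower bound on the prediction error.

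For (a), take $n=1$, and draw each $\sigma_k$ uniformly and independently
in the transition where it is paid as a reward. The state consists of the
step number and the signs drawn so far. The feature is a function of this
state, because the features of the first phase do not involve the signs.
After step $T-1$, the chain enters an idle state with zero feature. From
there it stays or returns to the initial state, each with probability
$1/2$ and with zero reward. This MRP is finite, irreducible, and
aperiodic. Its expected reward is zero in every state, so $V_t=0$ for all
$t$. Since \eqref{eq:loss} holds for every choice of signs, (a) follows.
\qed

\end{document}
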